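# A Short Proof of Consistency for the Smoothed Periodogram of Band-Limited Alpha Stable Signals Observed with an Additive Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—A harmonizable symmetric α-stable process with a continuous, band-limited spectral density is sampled without aliasing, and an unknown constant is added to the samples. Sabre et al. estimate a power of the density by smoothing a corrected Jackson periodogram of order $k$. We give a short, self-contained proof of their theorem on its bias and variance. The variance is handled by a correlation inequality, proved here by positive definiteness, followed by Young's convolution inequality. For $2k\alpha>1$, the estimator is asymptotically unbiased and consistent throughout the sampling band. Their rates follow, under their regularity and bandwidth hypotheses, at every nonzero frequency where the density is positive, for a class of corrections containing the one they propose. In that setting the variance is $O(M_N/N)$ as soon as $k\alpha>1$, where $N$ is the sample size and $1/M_N$ the bandwidth. This improves their rate and needs no smoothness. Examples show that their rates can fail where the density vanishes.**

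***Keywords*—Spectral density, stable processes, Jackson kernel, periodogram, maximal correlation.**

## I. INTRODUCTION

Let $0<\alpha<2$, and let $\xi$ be a complex symmetric $\alpha$-stable process with independent isotropic increments [2], [3]. The signal under study is

$$Z(t)=\int e^{itv}\,d\xi(v).$$

Write $\xi(s)=\int s\,d\xi$. After a choice of scale for $\xi$, the spectral density $\phi$ is characterized by

$$E\,e^{i\operatorname{Re}\xi(s)}=e^{-\Psi(s)},\qquad \Psi(s)=\int|s(v)|^\alpha\phi(v)\,dv. \tag{1}$$

Throughout, $\phi$ is continuous and vanishes outside $[-\Omega,\Omega]$. One observes $X=a+Z$, with $a$ an unknown constant, at the multiples of a fixed step $\tau$ satisfying $\tau\Omega<\pi$. Nothing is assumed about $\phi(0)$.

Estimating $\phi$ by smoothing a fractional power of a tapered Fourier transform goes back to Masry and Cambanis [2]. Discrete-time fields were treated by Sabre [4] and by Demesh and Chekhmenok [5]. Hoang and Spodarev [6] use a different estimator, based on locating random frequencies. Our subject is Theorem 1 of Sabre et al. [1], which deals with sampling and the constant error together.

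The difficult part of that theorem is the variance. The established method [2], [4] writes the covariance of two periodogram values as a singular double integral of characteristic functions. It then estimates the overlap of two shifted kernels and treats close and distant frequencies separately. The proof in [1] makes this separation and refers to earlier work for the estimates.

We replace these steps by one inequality, Lemma 2, which holds however close the two frequencies are. Integrating it gives the squared norm of a convolution, and Young's inequality finishes the proof. There is no singular double integral, no pointwise overlap estimate and no frequency cutoff to optimize. No lemma from the literature on stable periodograms is used.

Lemma 2 is a stable analogue of Gebelein's inequality [7], and it has close predecessors. The overlap integral in it appears in the covariance bounds of Pipiras, Taqqu and Abry [8], which need additional assumptions. For real stable pairs, the inequality can be deduced from the maximal correlation formulas of Chang and Chen [9], whose proof uses the Lévy–Itô decomposition and martingale representation. Our proof combines Schoenberg's kernel [10] with an algebraic form of the interpolation idea of Houdré, Pérez-Abreu and Surgailis [11]. The contribution here is this elementary derivation and its application to the periodogram.

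The theorem in [1] is worded for every real frequency, and in that generality it is false. Our statement therefore makes the following conditions explicit.

- The frequency lies in $[-\pi/\tau,\pi/\tau]$, because the estimator is $2\pi/\tau$-periodic.
- The order of the kernel satisfies $2k\alpha>1$. For the bias rate with smoothness $\gamma$, it satisfies $2k\alpha>\gamma+1$. These are the thresholds in Lemma 2 of [1].
- The rates of [1] are asserted where $\phi$ is positive, and for a correction of the type given there as an example. Consistency is also proved at zeros of $\phi$ and for the general corrections of [1].

Section II defines the periodogram and proves two lemmas. Section III proves the theorems. Section IV, which is not needed for the proofs, justifies the last two items by counterexamples.

## II. PERIODOGRAM CONSTRUCTION

Fix $k\in\{\tfrac12,1,2,\dots\}$, and take $n$ odd if $k=\tfrac12$. Put $L=k(n-1)$ and $N=2L+1$. The Jackson kernel is

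$$H_N=A_ND_n^{2k},\qquad D_n(x)=\frac{\sin(nx/2)}{\sin(x/2)}=\sum_{j=0}^{n-1}e^{i(j-(n-1)/2)x},$$

where $A_N>0$ makes $K=|H_N|^\alpha$ a probability density on $[-\pi,\pi]$. Expanding the power shows that $H_N$ is an even trigonometric polynomial $\sum_{|m|\le L}h_me^{imx}$.

Choose a reference frequency $\beta$ with $|\tau\beta|\le\pi/n$. For large $n$ this covers the choice $1/n^2$ of [1]. Other choices are treated at the end of Section III. Define

$$S_N(u)=\tau^{1/\alpha}\sum_{|m|\le L}h_me^{-im\tau u}X((m+L)\tau),$$

$$d_N(u)=S_N(u)-\theta(u)S_N(\beta),\qquad \theta(u)=\frac{H_N(\tau u)}{H_N(\tau\beta)}.$$

The process $\tau^{1/\alpha}Z(\tau t)$ has spectral density $\phi(\cdot/\tau)$. Rescaling frequencies, **we take $\tau=1$ in the lemmas and proofs**. Then $\phi$ is supported inside $(-\pi,\pi)$, and we regard it as a continuous function on the circle $\mathbb R/2\pi\mathbb Z$. Integrals over frequencies, norms and convolutions are taken on this circle. The letter $C$ denotes constants independent of $N$, and $N$ is large.

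The constant $a$ contributes $aH_N(u)$ to $S_N(u)$, so it cancels in $d_N$. Hence

$$d_N(u)=\xi(g_u),\qquad g_u(v)=e^{iLv}\big[H_N(v-u)-\theta(u)H_N(v-\beta)\big]. \tag{2}$$

Fix $0<p<\alpha/2$ and set

$$q=p/\alpha,\qquad r=2k\alpha,\qquad \kappa=\min(1,\alpha),\qquad \psi(u)=\Psi(g_u),\qquad \phi_N=K*\phi .$$

By (1), $d_N(u)$ is distributed as $\psi(u)^{1/\alpha}Y$ for a fixed isotropic stable variable $Y$. Since $2p<\alpha$, we have $E|Y|^{2p}<\infty$. The periodogram $\hat I_N(u)=|d_N(u)|^p/E|Y|^p$ therefore satisfies

$$E\hat I_N(u)=\psi(u)^q,\qquad \operatorname{Var}\hat I_N(u)=V\psi(u)^{2q} \tag{3}$$

for a constant $V$. This normalization is forced by asymptotic unbiasedness, so any constant factor in $d_N$, such as the $1/2$ in [1], must be absorbed into it. The proofs apply unchanged to $|\operatorname{Re}d_N(u)|^p/E|\operatorname{Re}Y|^p$.

**Lemma 1.** For $|x|\le\pi$,

$$K(x)\le Cn(1+n|x|)^{-r},\qquad |\theta(x)|\le C(1+n|x|)^{-2k}, \tag{4}$$

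$$|\psi(x)-\phi_N(x)|\le C|\theta(x)|^\kappa. \tag{5}$$

*Proof.* We have $|D_n(x)|\le\min(n,\pi/|x|)$, and $D_n(x)\ge2n/\pi$ for $|x|\le\pi/n$. Thus $\int|D_n|^r\ge n^{r-1}/C$ and $D_n(\beta)\ge2n/\pi$, which gives (4).

The values of $\Psi$ on the two terms of $g_x$ are $\phi_N(x)$ and $|\theta(x)|^\alpha\phi_N(\beta)$, and $\phi_N\le\|\phi\|_\infty$. If $\alpha\le1$, then (5) follows from the subadditivity of $\Psi$. If $\alpha>1$, Minkowski's inequality gives $|\psi^{1/\alpha}-\phi_N^{1/\alpha}|\le C|\theta|$, and $t\mapsto t^\alpha$ is Lipschitz on bounded intervals. ∎

Let $\sigma$ denote standard deviation. For complex variables, $\operatorname{Cov}$ is conjugate-linear in its second argument.

**Lemma 2.** Let $0<\Psi(g),\Psi(\tilde g)<\infty$. If $U$ and $\tilde U$ are square-integrable functions of $\xi(g)$ and $\xi(\tilde g)$ respectively, then

$$|\operatorname{Cov}(U,\tilde U)|\le\frac{\sigma(U)\,\sigma(\tilde U)}{\sqrt{\Psi(g)\Psi(\tilde g)}}\int|g\tilde g|^{\alpha/2}\phi . \tag{6}$$

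*Proof.* Call a kernel *positive* if all its finite matrices are positive semidefinite. The kernel

$$b(x,y)=|x|^\alpha+|y|^\alpha-|x-y|^\alpha,\qquad x,y\in\mathbb C,$$

is positive. Indeed, by rotation and scaling, the functions $F_x(z)=1-e^{i\operatorname{Re}(xz)}$ in $L^2(\mathbb C,|z|^{-2-\alpha}dz)$ satisfy $\|F_x-F_y\|^2=\mathrm{const}\cdot|x-y|^\alpha$. As $F_0=0$, the kernel $b$ is a positive multiple of $\operatorname{Re}\langle F_x,F_y\rangle$. It follows that

$$B(s,t)=\int b(s(v),t(v))\,\phi(v)\,dv=\Psi(s)+\Psi(t)-\Psi(s-t)$$

is a positive kernel on the functions with finite $\Psi$.

Put $e_s=e^{i\operatorname{Re}\xi(s)}$. By (1),

$$\operatorname{Cov}(e_s,e_t)=e^{-\Psi(s)-\Psi(t)}\big(e^{B(s,t)}-1\big)=B(s,t)R(s,t),$$

where

$$R(s,t)=e^{-\Psi(s)}e^{-\Psi(t)}\sum_{m\ge0}\frac{B(s,t)^m}{(m+1)!}.$$

Pointwise products of positive kernels are positive (Schur's theorem). So for each $v$ the kernel $Q_v(s,t)=b(s(v),t(v))R(s,t)$ is positive, and

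$$\operatorname{Cov}(e_s,e_t)=\int Q_v(s,t)\,\phi(v)\,dv. \tag{7}$$

Since $b(xg(v),yg(v))=|g(v)|^\alpha b(x,y)$, we also have

$$Q_v(xg,yg)=\frac{|g(v)|^\alpha}{\Psi(g)}\operatorname{Cov}(e_{xg},e_{yg}),\qquad x,y\in\mathbb C, \tag{8}$$

and likewise for $\tilde g$.

Suppose first that $U=\sum_j\zeta_je_{x_jg}$ and $\tilde U=\sum_l\omega_le_{y_l\tilde g}$ are finite sums. The Cauchy–Schwarz inequality for $Q_v$, together with (8), gives

$$\Big|\sum_{j,l}\zeta_j\overline{\omega_l}\,Q_v(x_jg,y_l\tilde g)\Big|\le\frac{|g(v)|^{\alpha/2}\sigma(U)}{\sqrt{\Psi(g)}}\cdot\frac{|\tilde g(v)|^{\alpha/2}\sigma(\tilde U)}{\sqrt{\Psi(\tilde g)}}.$$

Integrating against $\phi$ and using (7) proves (6) for such sums. The general case follows because trigonometric sums are dense in $L^2(P)$ for every probability measure $P$ on $\mathbb C$: if $F$ is orthogonal to all of them, the finite measure $F\,dP$ has zero Fourier transform. ∎

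## III. SMOOTHED PERIODOGRAM

Let $W$ be a continuous even probability density supported in $[-1,1]$. Let $M=M_N\to\infty$ with $M/N\to0$, or equivalently $M/n\to0$. The estimator is

$$f_N(\lambda)=\int_{\mathbb R} M\,W(M(\lambda-u))\,\hat I_N(u)\,du .$$

The two regularity hypotheses of [1] are needed only at the point $\lambda$:

- $(h_1)$: $|\phi(\lambda+x)-\phi(\lambda)|\le C_1|x|^\gamma$ for all $x$, with $0<\gamma\le1$.
- $(h_2)$: $|\phi(\lambda+x)-\phi(\lambda)-x\phi'(\lambda)|\le C_2|x|^\gamma$ for all $x$, with $1\le\gamma\le2$.

**Theorem 1.** Let $2k\alpha>1$, $|\tau\beta|\le\pi/n$ and $|\lambda|\le\pi/\tau$.

**(i)** $Ef_N(\lambda)\to\phi(\lambda)^{p/\alpha}$.

**(ii)** Assume $(h_1)$ or $(h_2)$, and let $k$ be an integer with $\gamma+1<2k\alpha$. For $\lambda\ne0$,

$$Ef_N(\lambda)-\phi(\lambda)^{p/\alpha}=\begin{cases}O(M_N^{-\gamma})&\text{if }\phi(\lambda)>0,\\[2pt] O\big((M_N^{-\gamma})^{p/\alpha}\big)&\text{if }\phi(\lambda)=0.\end{cases}$$

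For $\lambda=0$ the same holds with $M_N^{-\gamma}+M_N/n$ in place of $M_N^{-\gamma}$.

**(iii)** $\operatorname{Var}f_N(\lambda)\to0$. If $\phi(\lambda)>0$ and $k\alpha>1$, then

$$\operatorname{Var}f_N(\lambda)=O(M_N/n).$$

In particular, $\operatorname{Var}f_N(\lambda)=O(n^{-2(1-2c)})$ whenever $\phi(\lambda)>0$ and $M_N=n^c$ with

$$\min\Big(\frac{2k^2\alpha^2+1}{6k^2\alpha^2},\ \frac{k\alpha+2}{3(k\alpha+1)}\Big)<c<\frac12. \tag{9}$$

The case $\lambda=0$ goes beyond [1], whose standing assumption $\theta(\lambda)\to0$ excludes it because $|\theta(0)|\ge1$.

*Proof.* The window $w(u)=MW(M(\lambda-u))$ is a probability density, bounded by $CM$ and supported within $1/M$ of $\lambda$. The effect of the correction is measured by $\varepsilon=\int w|\theta|^\kappa$. By (4),

$$\varepsilon\le CM\int_0^{1/M}(1+nu)^{-2k\kappa}du=C\int_0^1(1+nt/M)^{-2k\kappa}dt\to0 .$$

If $k$ is an integer, then $2k\kappa=\min(2k,r)>1$, so $\varepsilon=O(M/n)$. If $\lambda\ne0$, then (4) also gives $\varepsilon=O(n^{-2k\kappa})$.

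Since $r>1$, (4) shows that the mass of $K$ outside any neighbourhood of $0$ tends to zero. Hence $\phi_N\to\phi$ uniformly.

**i)** By (3), the inequality $|x^q-y^q|\le|x-y|^q$, Jensen's inequality and (5),

$$|Ef_N(\lambda)-\phi(\lambda)^q|\le\Big(\int w\,|\phi_N-\phi(\lambda)|+C\varepsilon\Big)^q\to0. \tag{10}$$

**ii)** Either hypothesis gives $\phi(\lambda+x)=\phi(\lambda)+\ell x+O(|x|^\gamma)$ for some $\ell$. This remains true on $|x|\le2\pi$ for the periodic extension, which is bounded and agrees with $\phi$ near $\lambda$. The kernel $K$ is even, and $\int_{-\pi}^{\pi}|x|^\gamma K(x)\,dx\le Cn^{-\gamma}$ by (4) and $\gamma+1<r$. Therefore

$$\phi_N(\lambda+x)=\phi(\lambda)+\ell x+O(M^{-\gamma})\quad\text{uniformly for }|x|\le1/M.$$

Terms linear in $x$ integrate to zero against the window, since $W$ is even. If $\phi(\lambda)=0$, we get $\int w\phi_N=O(M^{-\gamma})$, and (10) bounds the bias by $C(M^{-\gamma}+\varepsilon)^q$.

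If $\phi(\lambda)>0$, Taylor's formula and $\gamma\le2$ give

$$\phi_N(\lambda+x)^q=\phi(\lambda)^q+q\phi(\lambda)^{q-1}\ell x+O(M^{-\gamma}).$$

On the window we also have $|\psi^q-\phi_N^q|\le\phi_N^{q-1}|\psi-\phi_N|\le C|\theta|^\kappa$. Integrating against $w$ yields

$$Ef_N(\lambda)-\phi(\lambda)^q=O(M^{-\gamma}+\varepsilon). \tag{11}$$

Since $2k\kappa\ge\gamma$, the bounds on $\varepsilon$ prove (ii).

**iii)** For any measurable set $G$, Minkowski's inequality and (3) give

$$\sigma\Big(\int_Gw\hat I_N\Big)\le\sqrt V\int_Gw\psi^q. \tag{12}$$

If $\phi(\lambda)=0$, this and (i) show that $\sigma(f_N(\lambda))\le\sqrt V\,Ef_N(\lambda)\to0$.

Suppose $\phi(\lambda)>0$, and let $A=\{u:\psi(u)\ge\phi(\lambda)/2\}$. At points of the window outside $A$, (5) forces $|\theta|^\kappa\ge1/C$. By (12), these points contribute at most $C\varepsilon$ to $\sigma(f_N(\lambda))$.

For $u,u'\in A$, Lemma 2 and (3) give

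$$|\operatorname{Cov}(\hat I_N(u),\hat I_N(u'))|\le V\big(\psi(u)\psi(u')\big)^{q-1/2}\int|g_ug_{u'}|^{\alpha/2}\phi\le C\int|g_ug_{u'}|^{\alpha/2}.$$

Integrate against $w(u)w(u')$ and change the order of integration:

$$\operatorname{Var}\int_Aw\hat I_N\le C\int\Big(\int w(u)|g_u(v)|^{\alpha/2}du\Big)^2dv .$$

As $\alpha/2<1$, (2) implies

$$|g_u(v)|^{\alpha/2}\le\sqrt{K(v-u)}+|\theta(u)|^{\alpha/2}\sqrt{K(v-\beta)} .$$

Moreover $\int K=1$ and $\big(\int w|\theta|^{\alpha/2}\big)^2\le\int w|\theta|^\alpha\le C\varepsilon$. Consequently

$$\operatorname{Var}f_N(\lambda)\le C\,\|w*\sqrt K\|_2^2+C\varepsilon. \tag{13}$$

Choose $0<\eta\le1$ with $1+\eta<r$. Young's inequality and (4) give

$$\|w*\sqrt K\|_2^2\le\|w\|_{2/(2-\eta)}^2\,\|\sqrt K\|_{2/(1+\eta)}^2\le CM^\eta n^{-\eta}. \tag{14}$$

So the variance tends to zero. If $k\alpha>1$, then $k$ is an integer and $\eta=1$ is allowed, and the variance is $O(M/n)$.

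Finally, the left side of (9) equals

$$\frac13+\min\Big(\frac1{6k^2\alpha^2},\ \frac1{3(k\alpha+1)}\Big).$$

Thus (9) forces $k\alpha>1$ and $c>1/3$. Then $M/n=n^{-(1-c)}=o(n^{-2(1-2c)})$. ∎

**Theorem 2.** If $2k\alpha>1$, $|\tau\beta|\le\pi/n$ and $|\lambda|\le\pi/\tau$, then $f_N(\lambda)^{\alpha/p}\to\phi(\lambda)$ in probability.

*Proof.* By (i) and (iii), $f_N(\lambda)\to\phi(\lambda)^{p/\alpha}$ in $L^2$. The map $x\mapsto x^{\alpha/p}$ is continuous on $[0,\infty)$. ∎

**Remark (general corrections).** In [1], the correction is only required to satisfy $\theta(u)\to0$ at nonzero frequencies. This forces $\delta_n=|D_n(\beta)|^{-2k}\to0$. Otherwise $\sin(nu/2)$ would tend to zero on $(0,\pi)$ along a subsequence, contradicting $\int_0^\pi\sin^2(nu/2)\,du=\pi/2$.

For $\lambda\ne0$ we then have $|\theta|\le C\delta_n$ on the window. The proofs of (5) on the window and of (10)–(14) go through with $\varepsilon\le C\delta_n^\kappa$. Hence, at nonzero frequencies of the band, part (i), the convergence of the variance and Theorem 2 hold for every such $\beta$.

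## IV. EXAMPLES

Take $\tau=1$, $0<\lambda<\Omega$ and $M=n^c$ with $0<c<1$. Except in Example 3, $\beta=1/n^2$. In Examples 1–3, $k\alpha>1$. We use the elementary estimate

$$K(x)\asymp\frac{|\sin(nx/2)|^r}{|x|^r\Lambda_n},\qquad 0<|x|\le\pi, \tag{15}$$

where $\Lambda_n$ is $n^{r-1}$, $\log n$ or $1$ according as $r>1$, $r=1$ or $r<1$.

For lower bounds on the variance, recall that $\xi$ is built from Poisson atoms $z\delta_v$ with intensity proportional to $|z|^{-2-\alpha}dz\,\phi(v)\,dv$ [3]. Fix a set of finite positive intensity that is invariant under $z\mapsto-z$. Let $\mathcal E$ be the event that it contains exactly one atom. Given $\mathcal E$, that atom $(z,v)$ is symmetric in $z$ and independent of the other atoms. Since $|y+x|^p+|y-x|^p\ge|x|^p$,

$$E(f_N\mid\mathcal E)\gtrsim E\Big(\int w(u)|zg_u(v)|^pdu\ \Big|\ \mathcal E\Big). \tag{16}$$

We combine this with the general bound $\operatorname{Var}f_N\ge P(\mathcal E)\big(E(f_N\mid\mathcal E)-Ef_N\big)^2$.

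**Example 1 (bias at a zero).** Let $\phi$ be $\gamma$-Hölder, $\gamma\le1$, with $\phi(\lambda+x)=|x|^\gamma$ for small $x$. Lemma 1 gives $\psi=\phi+O(n^{-\gamma})$ on the window. Hence

$$Ef_N(\lambda)\sim M^{-\gamma q}\int W(x)|x|^{\gamma q}dx .$$

The second rate in (ii) is attained, and the first fails.

**Example 2 (variance at a zero).** Let $\phi\not\equiv0$ be smooth and vanish near $\lambda$. Put $\rho=n^{(1-r)/\alpha}$. For $u$ in the window, (4) gives $|g_u|\lesssim\rho$ on the support of $\phi$. By (15), $\phi_N(u)\asymp\rho^\alpha$, while the correction term in (2) has $\Psi$-value $O(n^{-r})=o(\rho^\alpha)$. Thus $\psi(u)\asymp\rho^\alpha$, and

$$Ef_N(\lambda)\lesssim\rho^p,\qquad \int|g_u|^p\phi\gtrsim\rho^{p-\alpha}\psi(u)\gtrsim\rho^p .$$

For the set $\{|z|>t\}$, (16) gives $E(f_N\mid\mathcal E)\gtrsim t^p\rho^p$, with a constant independent of $t$. Fixing $t$ large, we obtain

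$$\operatorname{Var}f_N(\lambda)\gtrsim n^{-2q(r-1)} .$$

For $c<1/2$ and small $p$, this is not $O(n^{-2(1-2c)})$.

**Example 3 (a slow correction).** Let $\phi$ be Lipschitz, equal to $1$ near $\lambda$, and at least $|v|$ for $v$ near $0$. Let $\beta$ be an odd multiple of $\pi/n$ nearest to $1/\log n$. Then $\theta(u)\to0$ for $0<|u|\le\pi$.

Restricting the two terms of $g_u$ to fixed disjoint neighbourhoods of $\lambda$ and $0$ changes $\psi$ by $O(n^{-s})$ for some $s>0$. On the window, therefore,

$$\psi=1+|\theta|^\alpha\phi(\beta)+O(n^{-s}).$$

Since $\int w|\theta|^\alpha\asymp(\log n)^{-r}$, the bias is $\gtrsim(\log n)^{-r-1}$. So the condition $\theta\to0$ alone gives no polynomial rate.

**Example 4 (kernels of low order).** Let $k$ be an integer with $1<r<\gamma+1$. Take $\phi$ smooth, equal to $1$ near $\lambda$, and sufficiently large on another fixed interval. By (15), $\phi_N-1\gtrsim n^{1-r}$ on the window, and the error in (5) is $o(n^{1-r})$. The bias is then not $O(M^{-\gamma})$ for $c$ close to $1$.

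If $r<1$, take $\phi$ as in Example 2. Then (15) and (5) give $\psi\gtrsim1$ on the window, so (i) fails.

If $r=1$, then $K$ is still an approximate identity by (15), and the proof of (i) stands. However, the variance need not tend to zero. Take $\phi=1$ on $[\lambda-\delta,\lambda+\delta]$, with $\delta>0$ small, and use the set

$$\{\,2/M\le|v-\lambda|\le\delta,\quad |z|^\alpha>t^\alpha|v-\lambda|\log n\,\}.$$

Its intensity tends to a positive multiple of $t^{-\alpha}$. By (15) and (4), each of its atoms satisfies $\int w(u)|zg_u(v)|^pdu\gtrsim t^p$, whereas $Ef_N(\lambda)\to1$. For large fixed $t$, (16) keeps the variance bounded away from zero.

## V. CONCLUSION

Under the conditions stated above, the bias and variance results of [1] follow from the decay of the Jackson kernel and one correlation inequality. The variance calculation reduces to (13) and (14). Where $\phi$ is positive, and for $k\alpha>1$ and $|\tau\beta|\le\pi/n$, it gives the rate $M_N/N$ for every admissible bandwidth, assuming only that $\phi$ is continuous and band-limited.

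## REFERENCES

[1] R. Sabre et al., "Discrete estimation of spectral density for alpha stable signals observed with an additive error," *International Journal of Electrical, Computer, Energetic, Electronic and Communication Engineering*, 2020, HAL hal-02900272.

[2] E. Masry and S. Cambanis, "Spectral density estimation for stationary stable processes," *Stochastic Processes and their Applications*, vol. 18, pp. 1–31, 1984.

[3] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[4] R. Sabre, "Spectral density estimation for stationary stable random fields," *Applicationes Mathematicae*, vol. 23, pp. 107–133, 1995.

[5] N. N. Demesh and S. L. Chekhmenok, "Estimation of the spectral density of a homogeneous random stable discrete time field," *SORT*, vol. 29, no. 1, pp. 101–118, 2005.

[6] L. V. Hoang and E. Spodarev, "Non-ergodic statistics and spectral density estimation for stationary real harmonizable symmetric α-stable processes," *Bernoulli*, vol. 31, no. 1, pp. 162–186, 2025.

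[7] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, pp. 364–379, 1941.

[8] V. Pipiras, M. S. Taqqu and P. Abry, "Bounds for the covariance of functions of infinite variance stable random variables with applications to central limit theorems and wavelet-based estimation," *Bernoulli*, vol. 13, no. 4, pp. 1091–1123, 2007.

[9] Y. Chang and Q. Chen, "On the maximal correlation of some stochastic processes," arXiv:2411.17109.

[10] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, pp. 522–536, 1938.

[11] C. Houdré, V. Pérez-Abreu and D. Surgailis, "Interpolation, correlation identities, and inequalities for infinitely divisible variables," *J. Fourier Anal. Appl.*, vol. 4, pp. 651–668, 1998.
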